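# Three-Part Hierarchical Q-Learning Can Fail Without State Abstraction

Claude

*Autonomous unpublished manuscript*

## Abstract

ALispQ, the learning algorithm of Andre and Russell (2002), splits each Q value into three parts and is claimed to converge to a hierarchically optimal policy under suitable state abstractions. This paper shows that it can fail even when nothing is abstracted and the optimal policy is unique. We consider zero-initialized tables and ε-greedy exploration, with learning and exploration rates that start inverse-polynomially small and decay as fractional powers of the episode number. For one fixed program with two subroutines, we construct MDPs on which, with high probability, the algorithm's estimation errors simulate a given linear-space Turing machine. As a result, ALispQ can prefer a nearly worst policy in 99% of all episodes. It can take exponentially many episodes to converge on problems that are learnable in polynomial time, and predicting whether it converges is PSPACE-hard.

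## Introduction

An agent that keeps separate accounts for the parts of a task relies on those accounts describing the same behavior. Suppose that a taxi's navigation subroutine can take either a free road or a toll road that ends near a better fare. When the subroutine switches to the toll road, its caller may hear about the toll at once and about the fare only after many more trips. In the meantime, the caller adds the cost of one route to the benefit of the other. The sum may not be the value of any policy.

This situation arises in ALispQ (Andre & Russell 2002). The algorithm divides each Q value among the current action, the rest of the current subroutine, and everything afterwards. The third part lets a subroutine respond to its calling context, which is needed for *hierarchical optimality*, that is, for finding the best policy that a partial program permits. Theorem 5 of that paper states that ALispQ converges to such a policy when the state abstractions satisfy certain equivalence conditions. These conditions hold trivially if no states are merged.

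The neighboring methods give reason to expect convergence in that case. Parr and Russell (1998) obtain hierarchical optimality by Q-learning without a decomposition. Dietterich (2000) analyzes a two-part decomposition by induction from the leaves of the hierarchy, since his subroutines never consult their callers. Later work on the three-part decomposition (Marthi, Russell, & Andre 2006) concentrates on the cost of representing the third part.

We show that the guarantee fails in this simplest case, for the ε-greedy schedules defined below. A mismatched sum at one call is passed to another choice as an external value. It changes the greedy action there, which creates a new mismatch. Our first result is that such errors can sustain themselves forever, at nearly the largest possible loss. Our second is that they can carry out arbitrary linear-space computations. This gives an exponential lower bound on the time to converge, and makes it PSPACE-hard to recognize the problems on which the algorithm converges.

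Learning algorithms are known to misbehave under function approximation (Baird 1995), and some tabular variants of policy iteration can cycle (Williams & Baird 1993; Bertsekas & Tsitsiklis 1996). Undirected exploration can also take exponential time to find a reward (Whitehead 1991). In our examples the tables are complete and every reward is easy to find. The idea of making an optimization algorithm simulate a computer appears in Fearnley and Savani (2015) and in Chatziafratis, Roughgarden, and Wang (2019). Computing with threshold networks goes back to McCulloch and Pitts (1943), and Šíma and Orponen (2003) treat continuous time. Our contribution is to build such a network from the errors of the three-part decomposition. We know of no earlier counterexample for ALispQ without abstraction.

We first specify the algorithm and construct the MDPs. We then analyze one unit of the network and the network as a whole, and from these derive the theorems.

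## Background

We use finite episodic MDPs with a start distribution and a discount factor $\beta\in(0,1]$. An ALisp program runs primitive actions with `action`, invokes subroutines with `call`, and leaves decisions to the learner with `choice`. A joint state $\omega$ consists of the environment state and the program state, including the stack. An unconditional action, an unconditional call, or a subroutine exit counts as a choice point with one option. The *loss* of a policy is the expected return of the hierarchically optimal policy minus its own.

### The ALispQ learning algorithm

Write $X\leadsto Y$ for the update $X\leftarrow(1-\alpha)X+\alpha Y$. ALispQ uses $\hat Q=\hat Q_r+\hat Q_c+\hat Q_e$ and stores the last two components. For a primitive action, $\hat Q_r$ is a stored estimate $\hat r$ of the reward. For a call, it is computed on demand as $\hat Q_r(\omega_1,a_1)+\hat Q_c(\omega_1,a_1)$, where $\omega_1$ is the callee's first choice state and $a_1$ is greedy there for $\hat Q$.

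Suppose that $a$ is taken at $\omega$, and that the next choice state $\omega'$ of the same subroutine is reached after $N$ primitive steps. With $a'$ greedy at $\omega'$, the updates are

$$\hat Q_c(\omega,a)\leadsto\beta^N[\hat Q_r(\omega',a')+\hat Q_c(\omega',a')],\qquad \hat Q_e(\omega,a)\leadsto\beta^N\hat Q_e(\omega',a').$$

If $a$ is primitive, $\hat r(\omega,a)$ also moves toward the observed reward. At an exit, $\hat Q_r=\hat Q_c=0$ and $\hat Q_e\leadsto\max_b\hat Q(\omega'',b)$, where $\omega''$ is the caller's next choice state. (The published exit update prints $\arg\max$ for $\alpha\max$, an evident misprint.) Terminal values are zero.

We use no abstraction, start all tables at zero, and break ties toward the first option. Episodes are numbered $n=n_0,n_0+1,\dots$. In episode $n$ the learning rate is $\alpha_n$, and each choice is uniformly random with probability $\epsilon_n$ and otherwise greedy, where

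$$\alpha_n=n^{-\kappa},\qquad\epsilon_n=n^{-\lambda},\qquad \tfrac12<\kappa<1,\qquad 0<\lambda\le1-\kappa. \tag{1}$$

Thus $\sum\alpha_n^2<\infty$ and $\sum\alpha_n\epsilon_n=\infty$. In our MDPs, every entry can be reached with at most two exploratory choices, and $\sum\epsilon_n^2=\infty$. Exploration is therefore greedy in the limit with infinite exploration (GLIE; Singh *et al.* 2000), as Andre and Russell require. When $\kappa+2\lambda\le1$, the learning rates applied to each entry also sum to infinity almost surely, whatever the tables contain.

We say that ALispQ *settles* if its greedy policy is hierarchically optimal from some episode on.

## Value Decomposition as a Threshold Network

All our examples use the following program.

```
(defun root ()
  (loop (if (in-output-unit)
            (choice top (call try) (action 'quit))
            (call try))
        (action 'move)))
(defun try ()
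  (when (at-door) (action 'enter))
  (when (at-fork) (choice pick (action 'A) (action 'B))))
```

The environment is made of *units*. Unit $j$ has a fork, a hall, a front door, and a back door.

- `enter` leads from the front door to the fork, or from the back door to the hall, with reward 0.
- `A` leads from the fork to the hall with reward $r_j$.
- `B` leads from the fork to a dead end, where `move` ends the episode. Both rewards are 0.
- `move` at the hall has reward $(g_j-r_j)/\beta$. It leads to the fork of unit $k$ with probability $p_{jk}$, and otherwise ends the episode.

The action `quit` ends the episode. It is offered only in one *output unit* $O$, which no `move` leads to.

### Signals and fields

All estimates for `B` remain zero. Let $q_j$ and $\hat r_j$ be the estimates $\hat Q$ and $\hat r$ for `A` at fork $j$. Unit $j$ *fires*, written $x_j=1$, when $q_j<0$, so that `B` is greedy. Otherwise it *rests*, and $x_j=0$.

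Let $K_j$ be $\hat Q_c+\hat Q_e$ for a call to `try` made at fork $j$. Since $\hat Q_c$ stays zero at `pick`, the estimated value of that call is

$$V_j=(1-x_j)\hat r_j+K_j.$$

The first term jumps when $x_j$ changes, while the second has to be relearned.

Let $E_j$ be $r_j$ plus $\beta$ times the estimate for exiting `try` at hall $j$. Let $M_j$ be $r_j$ plus $\beta$ times $\hat Q$ for `move` there. Initially $E_j=M_j=r_j$. Adding the component updates gives

$$
\begin{aligned}
&\hat r_j\leadsto r_j,\quad q_j\leadsto E_j &&\text{when A is taken at fork } j,\\
&E_j\leadsto M_j &&\text{on an exit at hall } j,\\
&M_j\leadsto g_j+\beta^2V_k &&\text{on a move from hall } j \text{ to fork } k,\\
&K_j\leadsto M_j-r_j &&\text{when a call made at fork } j \text{ takes A},\\
&K_j\leadsto 0 &&\text{when a call made at fork } j \text{ takes B}.
\end{aligned}\tag{2}
$$

A move that ends the episode uses 0 in place of $V_k$. Calls made at the doors do not update $K_j$, so the start distribution can make $K_j$ learn slowly.

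Define the *signal* $y_j=-V_j/r_j$ and the *fatigue* $\phi_j=1+K_j/r_j$. Then

$$y_j=x_j-\phi_j+(1-x_j)(1-\hat r_j/r_j). \tag{3}$$

In calls made at the fork, $\phi_j\leadsto M_j/r_j$ after `A` and $\phi_j\leadsto1$ after `B`. So we can expect $y_j\approx x_j$ when $M_j/r_j$ is small and the unit seldom fires.

Fix a scale $\sigma>0$. To give unit $j$ the *field* $F_j=\sum_kJ_{jk}y_k-\theta_j$, where each nonzero $J_{jk}$ has the sign of $r_k$, we set

$$g_j=\sigma^2\theta_j,\qquad p_{jk}=\frac{\sigma^2J_{jk}}{\beta^2r_k}.$$

The expected target of $M_j$ is then $-\sigma^2F_j$. We write $u_j=-q_j/\sigma^2$ and $T_j=-E_j/\sigma^2$. The unit fires exactly when $u_j>0$, and $u_j\leadsto T_j$ whenever `A` is taken.

### The network

**Definition 1 (Run).** *A rule is a partial function $f:\Sigma^2\to\Sigma$ on a finite alphabet. Its run on input $z_1,\dots,z_w$ is given by $z_m=f(z_{m-1},z_{m-w})$ for $m>w$. The length $\ell$ of the run is the last index before an undefined value occurs, or $\infty$ if none does.*

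Runs simulate linear-space Turing machines. Let each symbol hold a control state and a tape letter. A step takes the control state from $z_{m-1}$ and the letter from $z_{m-w}$, so the rule describes a finite automaton circling a tape of length $w$. We mark the tape end and the machine's head on the tape, and buffer one letter in the control state. Each circuit can then perform one machine step.

Fix $\kappa,\lambda,f$, a rational $\beta$, and a rational $\delta\in(0,\frac12)$. We choose further constants in the following order.

1. Put $c=1/100$.
2. Choose an integer $\Lambda\ge600C/c$, where $C=3\ln(5\Lambda)$.
3. Put $\nu=1/(20\lceil C\rceil)$.
4. Choose a sufficiently large integer $L$.

Asymptotic notation refers to $w\to\infty$ with these constants fixed, and we take $w$ large. Put $P=Lw$, $\sigma=w^{-9}$, and $h=1/w$.

The run will be written around a ring of positions $i\in\mathbb Z_P$. At position $i$ there is an *eraser* $e(i)$, and a unit $(i,a,b)$ for each $a,b\in\Sigma$. This unit is a *gate* with label $f(a,b)$ if that value is defined, and otherwise a *stop unit*. Positions $i=1,\dots,w$ also have a *seed* with label $z_i$. Gates and seeds are called *cells*. Let $S_i^a$ be the sum of the signals of the cells at position $i$ with label $a$, and let $S_i=\sum_aS_i^a$.

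| Unit $j$ | $r_j$ | Field | Start weights (front, back, fork) |
|---|---|---|---|
| gate $(i,a,b)$ | $\sigma$ | $2S^a_{i-1}+2S^b_{i-w}-3+4y_j-\Lambda y_{e(i+w)}-w^2y_Z$ | $1,\ w^2,\ w^{-3}$ |
| seed at $i$ | $\sigma$ | $4y_I-2+4y_j-\Lambda y_{e(i+w)}-w^2y_Z$ | $1,\ w^2,\ w^{-3}$ |
| eraser $e(i)$ | $-\sigma$ | $2S_i-1$ | $1,\ w^2,\ w^{-3}$ |
| stop unit $(i,a,b)$ | $\sigma$ | $2S^a_{i-1}+2S^b_{i-w}-3$ | $1,\ w^2,\ w^{-3}$ |
| reset unit $Z$ | $-\sigma$ | $2\sum_{k\text{ stop}}y_k-1$ | $1,\ w^2,\ w^{-3}$ |
| igniter $I$ | $\sigma$ | $1$ | $0,\ w^2,\ \nu$ |
| timer $H$ | $1$ | none | $w^{-4},\ 0,\ 0$ |
| output $O$ | $-1$ | $2S_0-1$ | $1,\ w^2,\ W_O$ |

Table 1: The units. Those in the first five rows are called *ordinary*.

We add the term $w^5y_H$ to the field of $I$ and of every ordinary unit. The timer has $g_H=-1$ and $p_{Hk}=0$. Quitting pays $-\frac12$ at the fork of $O$ and $-2$ at its doors. Start probabilities are proportional to the weights, with $W_O$ chosen so that the fork of $O$ has probability $1-\delta$. The total weight is $W=\Theta(w^3)$. Unreachable states are omitted.

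Since $\sum_kp_{jk}=O(w^{-7})$, this defines an MDP. It has $\Theta(w)$ states, rewards in $[-2/\beta,2/\beta]$, and episodes of bounded expected length.

The optimal values at `pick` satisfy

$$V_j^*=\max\Big(0,\ g_j+\beta^2\sum_kp_{jk}V_k^*\Big).$$

Because $g_j\le3\sigma^2$, they lie in $[0,4\sigma^2]$, and `A` has value $g_j+o(\sigma^2)$. The hierarchically optimal policy is therefore unique. It takes `B` in $H$ and $I$, takes `A` in every other unit, and never quits.

## Behavior of a Single Unit

We measure time so that episode $n$ lasts $\alpha_n/W$. The *mass* of a set of events is the sum of their learning rates. After updates of mass $\mu$, an estimate is a convex combination of its targets and its old value. For rates at most $\frac12$, the weight on the old value is at most $e^{-\mu}$ and at least $\max(1-\mu,e^{-2\mu})$.

A *window* is a time interval of length $s\in[h/4,w^{20}]$. A class of events has *rate* $a$ if its mass in every window lies in $[as/2,2as]$. We write $\epsilon$ for $\epsilon_n/2$ at the start of the window.

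Assume $n_0\ge w^d$ for a large constant $d$. By (1), we then have $\epsilon_n\le w^{-20}$ and $\alpha_n\le w^{-20}\epsilon_n$. A window starting in episode $n$ spans $O(w^{23}n^\kappa)=o(n)$ episodes, so $\alpha_n$ and $\epsilon_n$ vary within it by a factor $1+o(1)$.

For each move, let $\xi$ be the target of $M_j$ minus its conditional mean, computed with every $V_k$ clipped to $[-3,3]$. We regard the exploration coins as drawn in advance.

**Lemma 1 (Sampling).** *With probability at least $1-1/n_0$, the following hold for all time.*

1. *For $j\ne O$, the choices at fork $j$ have rate $\pi_j$, as do the non-exploratory ones. Exploratory choices of* `A` *have rate $\epsilon\pi_j$. Here $\pi_j=1$ for ordinary units, $\pi_I=\nu$, and $\pi_H=w^{-4}$.*
2. *For $j\ne O$, calls made at fork $j$ have rate $\rho_j$, and those that explore have rate $2\epsilon\rho_j$. Here $\rho_j=w^{-3}$ for ordinary units, $\rho_I=\nu$, and $\rho_H=\Theta(w^{-10})$.*
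3. *Episodes starting at a state of weight $a$ have rate $a$. So do those in which the first coins for* `top` *and* `pick` *do not explore. Those in which a given one of these coins selects a given option have rate $\epsilon a$, with or without the requirement that the other not explore.*
4. *For each hall and each interval of length at most 1, the moves from that hall satisfy $|\sum\alpha\xi|\le\sigma^2/w$.*

*Proof.* For each class with claimed rate $a$, the expected count per episode, conditional on the past, is $(1+o(1))a/W$. To see this, note that an episode has at most two moves on average. Arrivals by `move` at a fork $k\ne H$ therefore add at most $2W\max_jp_{jk}=O(w^{-4})$ to its start weight. Arrivals at the fork of $H$ come, up to a factor $1+o(1)$, from first moves after the $\Theta(w)$ back doors of the ordinary units and $I$. Each such door has weight $w^2$, and $p_{jH}=w^{-13}/\beta^2$. This gives $\rho_H$.

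Episode $n$ has more than $1+\lceil\ln n\rceil$ moves with probability at most $n^{-3}$, so we truncate the counts there. Freedman's (1975) inequality states that a martingale with increments bounded by $b$ and total conditional variance at most $v$ deviates by $z$ with probability at most $2\exp(-z^2/(2v+2bz))$.

Consider a window starting in episode $n$. For the masses, $b=O(\alpha_n\ln n)$, $v=O(bas)$, and $z=as/4\ge\epsilon/\mathrm{poly}(w)$. Partial episodes at its ends are negligible. For part 4, $b=O(\alpha_n)$, $v=O(W\alpha_n\ln n)$, and $z=\sigma^2/w$. Each failure probability is thus at most

$$2\exp\!\left(-\frac{n^{\kappa-\lambda}}{\mathrm{poly}(w)\ln n}\right).$$

There are $\mathrm{poly}(n)$ conditions for each $n$, and $\kappa>\lambda$. A union bound finishes the proof when $d$ is large. ∎

From now on we assume the conclusions of Lemma 1. By part 2, exploratory calls have total weight $O(\epsilon_{n_0})$ in $K_j$ and $\phi_j$ for $j\ne O$. Indeed, their mass per unit time is $O(\epsilon_{n_0}\rho_j)$, and each later unit of time discounts them by at least a factor $e^{-\rho_j/2}$.

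**Lemma 2 (Tracking).** *We always have $|y_k|\le3$ for $k\ne O$. If $j$ is ordinary or $I$, then $T_j=O(w^9)$ always. At each time $t\ge h$, both $T_j$ and $-M_j/\sigma^2$ lie within $o(1)$ of the interval spanned by the values of $F_j$ on $[t-h,t]$. In particular, $M_j/r_j=O(w^{-4})$ from time $h$ on.*

*Proof.* As long as the signal bound holds, no clipping occurs and all fields are $O(w^5)$. Split $M_j$ into two parts. The first starts at $r_j$ and is updated toward $-\sigma^2F_j$. The second starts at zero and is updated toward $\xi$.

Over an interval of length at most 1, the terms $\alpha\xi$ enter the second part with increasing coefficients in $[0,1]$. Summation by parts bounds their contribution by $\sigma^2/w$. Back-door episodes discount older contributions by $e^{-w^2/2}$ per unit time. Hence the second part is $O(\sigma^2/w)$.

It follows that $|M_j|,|E_j|\le2\sigma$. Then $|\phi_j|\le2$, and (3) gives $|y_j|\le3$. The same signal bound holds for $H$, because $M_H\in[-1,1]$. By induction on updates it never fails.

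Finally, in time $h/2$ each of $M_j$ and $E_j$ forgets its old value up to a factor $e^{-w/4}$. Apply this to $M_j$ at every time in $[t-h/2,t]$, and then to $E_j$ at time $t$. ∎

A firing unit updates $u_j$ only when it explores. It can still recover promptly, because $u_j$ also grows only when it explores. The two factors of $\epsilon$ cancel, so the delays in the next lemma do not depend on the episode number.

**Lemma 3 (Switching).** *Let $j$ be ordinary.*

1. *If $j$ rests, it keeps resting while $T_j\le0$. If it fires, it keeps firing while $T_j\ge0$.*
2. *Suppose $u_j\in[-2\Lambda,-\frac14]$ at time $t$. Suppose that, until $j$ fires, $T_j\in[-2\Lambda,8]$, with $T_j\ge\frac12$ from $t+h$ on. Then $j$ starts firing in $[t+c,t+C]$.*
3. *Suppose $j$ rests at time $t$, and $T_j\le8$ for the next $s\in[1,w^2]$ units of time. If $T_j\le-G\le-\frac12$ afterwards, then $j$ is at rest by time $t+s+48s/G+h$.*
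4. *If $j$ has fired for time $c$ with $T_j\ge\frac12$, and $T_j\ge-4$ afterwards, it fires for at least $c/50$ longer.*

*Proof.* Part 1 holds for any unit, since updates are convex combinations.

For part 2, during the first $c$ units of time we have $8-u_j\ge8.25(1-2c)>8$. From $t+h$ on, $\frac12-u_j$ contracts by $e^{-s/2}$ in time $s$ while the unit rests. It therefore falls below $\frac12$ within time $2\ln(5\Lambda)$.

For part 3, an update that starts the unit firing leaves $u_j\le8\alpha$. Exploratory updates add at most $16\epsilon s$, so $u_j\le20\epsilon s$ at time $t+s$. While the unit keeps firing, a further window of length $s'$ subtracts at least $(1-o(1))G\epsilon s'/2$.

For part 4, the unit first reaches $u_j\ge\frac12(1-e^{-\epsilon c/2})\ge\epsilon c/5$. The next $c/50$ units of time subtract at most $(8+o(1))\epsilon c/50$. ∎

## Behavior of the Network

### Starting from zero

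The timer keeps the network at rest while its estimates are learned. It then releases the igniter, whose signal is a single pulse.

**Lemma 4 (Ignition).** *There are times $t_H<t_I$ such that $H$ fires forever from $t_H$, and $I$ fires forever from $t_I$. Moreover:*

1. *From $t_H$ on, $y_H=O(w^{-6})$, and $1-\hat r_j/r_j=O(w^{-4})$ if $j$ is ordinary or $I$.*
2. *On $[t_H,t_I)$, the ordinary units and $I$ rest and have fatigue $O(w^{-4})$.*
3. *At $t_I$, every ordinary unit has $u_j\in[-4,-\frac12]$.*
4. *From $t_I$ on, $0\le y_I\le1+o(1)$. We have $y_I\ge\frac34$ until $t_I+C+1$, and $y_I\le\frac14$ from some time $t_I+O(1)$ on.*

*Proof.* Each use of `A` in $H$ updates $\hat r_H,q_H,E_H,M_H$ once, with the same learning rate. Both $M_H$ and $E_H$ decrease from 1 toward $-1$, and $E_H\ge M_H\ge1-2\hat r_H$. Thus $H$ rests until $\hat r_H\ge\frac12$. After a bounded total mass, $M_H$, then $E_H$, and then $q_H$ become negative, and they stay negative. So $t_H=O(w^4)$, and $t_H$ is preceded by a period of length at least $w^4/9$ in which $\hat r_H\ge\frac14$.

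Until $t_H$ we have $|K_H|=O(\rho_Ht_H)=O(w^{-6})$. Afterwards the targets of $K_H$ are zero except under exploration, so the bound persists. Hence $y_H\le O(w^{-6})$ always, and $y_H\le-\frac14+o(1)$ during the period just described.

Let $j$ be ordinary or $I$. By Lemma 2, $T_j\le O(w^9)$ before time $h$, and $T_j\le O(w^2)$ later. As in Lemma 3(3), up to $t_H$ we have

$$u_j\le O\big(\epsilon(w^9h+w^2t_H)\big)=O(\epsilon w^8).$$

From time $h$ into the period above, $T_j\le-w^5/5$. The unit is therefore at rest within time $O(w^3)$, and stays at rest for a further $\Omega(w^4)$. Calls at its fork have mass $\Omega(w)$ in that time. This gives the bounds on $\hat r_j$ and $\phi_j$, and shows that $-O(w^5)\le u_j\le-w^5/6$ at $t_H$.

After $t_H$, the field of $I$ is $1+o(1)$. For $I$ to fire, $2-u_I$ must fall from at least $w^5/6$ to below 2. This takes mass at least $2\ln w$, and so time at least $20\ln w$. It does happen at a finite time $t_I$, and $I$ then fires forever.

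Until $t_I$, each ordinary field is $-\theta_j+o(1)$ with $\theta_j\in[1,3]$. The ordinary units therefore keep resting, and they have enough time to reach $u_j=-\theta_j+o(1)$.

After $t_I$, we have $y_I=1-\phi_I$, and non-exploratory calls move $\phi_I$ toward 1 at rate $\nu$. Part 4 follows because $2\nu(C+1)\le\frac15$. ∎

### Simulating the run

We now measure time from $t_I$ and assume $\ell\ge2w$. *Cell $m$* means the seed at $m$ if $m\le w$, and the gate $(m\bmod P,z_{m-1},z_{m-w})$ otherwise. *Eraser $m$* means $e(m\bmod P)$.

The *ideal field* of a unit is obtained by replacing every ordinary signal $y_k$ with $x_k$, and $y_H$ with 0.

**Lemma 5 (Simulation).** *Every field stays within $\frac14$ of its ideal field. Until $Z$ starts firing, the following schedule holds for the steps $m\le\ell$.*

1. *Cell $m$ starts firing at a time $\tau_m$. For $m\le w$, $\tau_m\in[c,C]$. For $m>w$, $\tau_m-\max(\tau_{m-1},\tau_{m-w})\in[c,C]$. Eraser $m$ starts at a time $\tau'_m\in[\tau_m+c,\tau_m+C]$.*
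2. *Both fire without interruption until eraser $m+w$ starts.*
3. *Cell $m$ is at rest by $\tau'_{m+w}+cw/2$, and eraser $m$ by $\tau_m+300Cw$.*
4. *Cells and erasers rest outside these intervals.*

*If $\ell=\infty$, then $Z$ never fires. If $\ell<\infty$, all ordinary units eventually rest forever.*

*Proof.* We use induction on updates, proving the firing pattern from the accuracy of past fields, and accuracy from the past firing pattern. Lemma 4 supplies the initial conditions. Given accuracy, Lemma 2 puts $T_j$ within $\frac12$ of the interval spanned by its ideal field over the last $h$ units of time.

*Consequences of the schedule.* For $m>w$ we have $\tau_m-\tau_{m-1}\in[c,2C]$. Thus the firing interval of cell $m$ is shorter than $3Cw-h$, and ends before $\tau_{m+2w}$. The cells firing at any moment therefore belong to $2w$ consecutive steps.

Since $P\ge4w$, each position has at most one firing cell. If positions $i-1$ and $i-w$ both have one, these are cells $m-1$ and $m-w$ for a single $m$. So the only gates or stop units with both inputs present are those prescribed by the run. Successive firing intervals of the same unit begin at least $c(L-2)w$ apart.

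*Starting.* A resting gate or stop unit with an input missing has ideal field at most $-1$. The same holds for an eraser whose position has no firing cell, and for $Z$ when no stop unit fires. These units keep resting.

Suppose that the second input of cell $m>w$ starts firing. For large $L$, the previous firing intervals of cell $m$, eraser $m$, and eraser $m+w$ ended at least time $w$ ago, if there were any. Hence cell $m$ has $u\le-\frac14$. It also has $u\ge-2\Lambda$, since its targets have been at least $-\Lambda-4$. Its ideal field is now 1, and by part 2 neither input stops before it starts. Lemma 3(2) gives $\tau_m$. The same argument gives $\tau'_m$, and Lemma 4(4) starts the seeds in the same way.

*Holding.* Once cell $m$ fires, its self-input keeps its ideal field at least 1 until eraser $m+w$ starts. During that time eraser $m$ has ideal field 1. Lemma 3(1) gives part 2.

*Stopping.* Eraser $m+w$ fires for at least time $cw-C$. After a delay of $h$, it forces $T\le7-\Lambda\le-\Lambda/2$ in cell $m$. By Lemma 3(3), that cell is at rest within time

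$$288Cw/\Lambda+2h\le cw/2.$$

Before the eraser stops, cell $m-w$ is at rest or, in the case of a seed, $y_I\le\frac14$. So cell $m$ keeps resting. Eraser $m$ then has ideal field $-1$, and Lemma 3(3) with $G=\frac12$ gives its deadline.

*Halting.* If $\ell=\infty$, no stop unit fires, and neither does $Z$. Otherwise, the stop unit for step $\ell+1$ starts just as a gate would, and $Z$ starts between $c$ and $C$ later. By Lemma 3(4), the stop unit then fires for at least $c/50$ longer, and so does $Z$.

After a delay of $h$, every cell has $T\le-w^2/2$. By Lemma 3(3), all cells are at rest within time $O(1/w)<c/50$. No new position becomes occupied, so no other stop unit fires. From then on every cell has ideal field at most $-1$, whatever $Z$ and the erasers do. For seeds this uses $\ell\ge2w$ and Lemma 4(4). Lemma 3(3) now stops the stop unit and $Z$ within time $O(1)$, and stops each eraser by its deadline in part 3.

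*Accuracy.* By (3) and Lemma 4(1), it suffices to bound the fatigues. Their values at time 0, the targets after `A`, and exploration contribute $O(w^{-4})$ in total. The remaining contribution is the weight of calls made while the unit fires.

A cell or eraser fires in intervals of length at most $\Delta=300Cw$, whose starts are at least $R=c(L-2)w\ge\Delta$ apart. With $\rho=w^{-3}$, the weight of these calls is at most

$$2\rho\Delta\Big(1+\sum_{i\ge0}e^{-i\rho R/2}\Big)\le4\rho\Delta+\frac{4\Delta}{R}=o(1)+\frac{1200C}{c(L-2)}.$$

The total absolute coefficient of cells and erasers in any field is bounded independently of $L$ and $w$. For large $L$, they contribute an error of at most $\frac15$.

The stop units and $Z$ fire for total time $O(1)$. Their fatigues are $O(w^{-3})$, and their coefficients in any field total $O(w^2)$. Finally, $w^5y_H=O(1/w)$. The total error is at most $\frac15+o(1)<\frac14$, which completes the induction. ∎

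### The output unit

A wrong choice in an ordinary unit costs only $O(\sigma^2)$. The output unit turns these errors into a large loss. Each time it fires, the root forgets the benefit of `A`. When it returns to rest, the root sees only the cost of `A` and quits.

**Lemma 6 (Output).** *Almost surely on the event of Lemma 1, the following hold. If $\ell<\infty$, all greedy choices in $O$ are optimal from some time on. If $\ell=\infty$, the episodes at whose start* `quit` *is greedy at the fork of $O$ have lower density at least $1-\delta$.*

*Proof.* The estimate $M_O$ starts at $-1$ and its targets are $O(\sigma)$. Hence $M_O\ge-1$ and $K_O\ge0$. At either door, the call has $\hat Q_r\ge-1$ and $\hat Q_c+\hat Q_e\ge0$.

Since $\sum\alpha_n\epsilon_n=\infty$, the estimates for `quit` converge almost surely to its rewards. Calling is therefore eventually always greedy at both doors. After that, `A` receives infinite mass through the front door, so $\hat r_O\to-1$. The back door has its full rate, so the proof of Lemma 2 applies to $O$, starting from its current values. In particular, $M_O=o(1)$.

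We discard an initial period, after which $\hat r_O\le-0.9$ and the estimate for quitting at the fork lies in $[-\frac12,-\frac14]$. Two facts then hold at the fork.

- If $O$ fires, then $V_O=K_O\ge0$, and calling is greedy.
- If $O$ rests and $K_O\le\frac14$, then $V_O<-\frac12$, and quitting is greedy.

Suppose $\ell<\infty$. Eventually $T_O\le-\frac12$ forever, so $O$ comes permanently to rest. Calls at its fork have infinite mass, and the conditional probability that one takes `B` tends to zero. The sampling errors in the targets of $K_O$, weighted by the learning rates, have a convergent sum because $\sum\alpha_n^2<\infty$. Summation by parts gives $\liminf K_O\ge1-o(1)$. Thus $V_O>-\frac14$ from some time on, and calling stays greedy.

Suppose $\ell=\infty$. Divide time into *laps* $[\tau_{iP},\tau_{(i+1)P})$, whose lengths lie between $cLw$ and $2CLw$. By Lemma 5, $T_O\le2$ throughout. Measured from the start of a lap, $T_O\ge\frac12$ on $[h,cw]$, and $T_O\le-\frac12$ from $3Cw$ to the end.

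While $O$ fires, Lemma 1(3) shows that `A` has mass between $\epsilon W_O/2$ and $3\epsilon W_O$ per unit time. So the positive part of $u_O$ grows by at most $20Cw\epsilon W_O$ in the first $3Cw$ of a lap. Afterwards it falls by at least $\epsilon W_O/5$ per unit time until it reaches zero.

For large $L$, a lap spent entirely firing thus lowers $u_O$ by at least $\epsilon W_Ow$. These amounts have infinite sum, so $O$ eventually rests, and it is then at rest at the end of that lap. In every later lap it fires only during the first $104Cw$ units of time.

It does fire in each such lap. The front door updates $u_O$ at rate 1 while $O$ rests, and $u_O\ge-O(1/\sigma)$. So $O$ starts within time $O(\ln w)$ and continues until time $cw$. During this interval, calls that take `B` drive $K_O$ to $o(1)$.

By the two facts above, while $K_O\le\frac14$ it can increase only in an episode that explores. Such episodes have mass $O(\epsilon W_Ow)=o(1)$ per lap. Hence $K_O$ stays below $\frac14$, and quitting is greedy whenever $O$ rests. For large $L$, this is at least a fraction $1-\delta/2$ of each lap. The learning rate is asymptotically constant within a lap, and a lap starting in episode $n$ contains a vanishing fraction of $n$ episodes. The density bound follows. ∎

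## Limits on Convergence

We can now state the main result.

**Theorem 1 (ALispQ simulates runs).** *Fix rationals $\beta\in(0,1]$ and $\delta\in(0,\frac12)$, exponents satisfying (1), and a rule $f$. There is a constant $d$ with the following property. From any sufficiently long input $z_1,\dots,z_w$ with run length $\ell\ge2w$, one can construct in polynomial time an MDP with $\Theta(w)$ states, rewards in $[-2/\beta,2/\beta]$, and a unique hierarchically optimal policy for the program above. Run ALispQ on it without abstraction, from zero tables, with schedule (1) and $n_0\ge w^d$. Then with probability at least $1-1/n_0$:*

1. *If $\ell<\infty$, ALispQ settles, but not within its first $\ell$ episodes.*
2. *If $\ell=\infty$, the greedy policy is suboptimal at all times after some episode. The episodes at whose start its loss is at least $\frac12-\delta$ have lower density at least $1-\delta$.*

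*Proof.* Work on the event of Lemma 1. If $\ell<\infty$, Lemmas 4–6 show that every greedy choice is eventually optimal. However, the policy is suboptimal whenever a cell fires, and cell $\ell$ fires at time $\tau_\ell\ge c(\ell-w)\ge c\ell/2$. Reaching this time takes at least $Wc\ell/2>\ell$ episodes.

If $\ell=\infty$, some cell fires at every time after $\tau_{w+1}$. A policy that quits at the fork of $O$ has loss at least $(1-\delta)/2$, so Lemma 6 gives the last claim. ∎

This loss is nearly the largest possible. Any policy loses at most $\frac12+o(1)$ from the fork of $O$, and at most $3+o(1)$ from any other start state. For large $w$, no policy has loss above $\frac12+3\delta$.

The remaining theorems concern the same program and learner: no abstraction, zero tables, schedule (1), and any fixed rational $\beta\in(0,1]$.

**Theorem 2 (Nonconvergence).** *For every rational $\delta\in(0,\frac12)$ there is an MDP with a unique hierarchically optimal policy, and with all losses at most $\frac12+3\delta$, on which the failure in Theorem 1(2) has positive probability for every $n_0\ge1$. That probability tends to 1 as $n_0\to\infty$.*

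*Proof.* Take a total rule on a one-letter alphabet and a fixed large $w$. Theorem 1 covers $n_0\ge w^d$. For smaller $n_0$, there is positive probability that every episode before $w^d$ starts at an ordinary front door and explores `B`. All tables then remain zero, and Theorem 1 applies from that point. ∎

Taking, for example, $\kappa=2/3$ and $\lambda=1/6$ gives GLIE exploration and the usual learning-rate conditions for every entry. Under that standard reading of its hypotheses, Theorem 5 of Andre and Russell (2002) is false.

**Theorem 3 (Exponential lower bound).** *There are MDPs with $\Theta(w)$ states on which, for $n_0\ge w^d$ and with probability at least $1-1/n_0$, ALispQ settles only after $2^{\Omega(w)}$ episodes. Their optimal policies can be identified with high probability from $\mathrm{poly}(w)$ episodes.*

*Proof.* Apply Theorem 1 to a rule that increments a binary counter and halts on overflow. For the second claim, an agent choosing uniformly at random sees each reward with inverse-polynomial probability per episode. Rewards are deterministic, and the signs of the $g_j$ determine the optimal policy. ∎

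**Theorem 4 (Hardness of predicting convergence).** *Given an explicit MDP and $n_0$ in unary, it is PSPACE-hard to distinguish the case in which ALispQ settles with probability at least $0.99$ from the case in which it settles with probability at most $0.01$.*

*Proof.* Some fixed deterministic linear-space machine decides a PSPACE-complete language. Make it loop instead of rejecting, and have it traverse its tape twice before starting. Convert it to a rule and apply Theorem 1, padding short inputs as needed. ∎

## Discussion and Future Work

Under the schedules considered here, no restriction on abstractions that admits the identity abstraction can make ALispQ converge in general. Unless P = PSPACE, no polynomial-time test can separate the problems on which it almost certainly converges from those on which it almost certainly fails. The three-part Bellman equations are not affected. The failure comes from adding a component that follows the current policy to components learned under earlier policies.

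Several questions remain open.

- *Other schedules.* Our proof does not cover Boltzmann exploration, learning rates indexed by visit counts, or $\kappa=1$. It does not rule out a specially designed schedule under which ALispQ always converges.
- *Small examples.* Our constants are very large. We have not shown that these oscillations occur in domains of ordinary size, such as the taxi world.
- *Repairs.* Without abstraction, one can learn undecomposed values on the joint state space, as Parr and Russell do. This avoids the mismatch but gives up the sharing for which the decomposition was designed.
- *Other decompositions.* Marthi, Russell, and Andre replace the external component by a learned exit distribution. It would be useful to know whether a lag in that distribution can sustain errors in the same way.

## References

[1] Andre, D., and Russell, S. J. 2002. State abstraction for programmable reinforcement learning agents. In *Proceedings of AAAI-02*.

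[2] Baird, L. 1995. Residual algorithms: Reinforcement learning with function approximation. In *Proceedings of the International Conference on Machine Learning*.

[3] Bertsekas, D. P., and Tsitsiklis, J. N. 1996. *Neuro-Dynamic Programming*. Athena Scientific.

[4] Chatziafratis, V.; Roughgarden, T.; and Wang, J. R. 2019. On the computational power of online gradient descent. In *Proceedings of the Conference on Learning Theory*.

[5] Dietterich, T. G. 2000. Hierarchical reinforcement learning with the MAXQ value function decomposition. *Journal of Artificial Intelligence Research* 13:227–303.

[6] Fearnley, J., and Savani, R. 2015. The complexity of the simplex method. In *Proceedings of the ACM Symposium on Theory of Computing*.

[7] Freedman, D. A. 1975. On tail probabilities for martingales. *Annals of Probability* 3:100–118.

[8] Marthi, B.; Russell, S.; and Andre, D. 2006. A compact, hierarchically optimal Q-function decomposition. In *Proceedings of the Conference on Uncertainty in Artificial Intelligence*. arXiv:1206.6851.

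[9] McCulloch, W. S., and Pitts, W. 1943. A logical calculus of the ideas immanent in nervous activity. *Bulletin of Mathematical Biophysics* 5:115–133.

[10] Parr, R., and Russell, S. 1998. Reinforcement learning with hierarchies of machines. In *Advances in Neural Information Processing Systems 10*.

[11] Šíma, J., and Orponen, P. 2003. Continuous-time symmetric Hopfield nets are computationally universal. *Neural Computation* 15:693–733.

[12] Singh, S.; Jaakkola, T.; Littman, M. L.; and Szepesvári, C. 2000. Convergence results for single-step on-policy reinforcement-learning algorithms. *Machine Learning* 38:287–308.

[13] Whitehead, S. D. 1991. A complexity analysis of cooperative mechanisms in reinforcement learning. In *Proceedings of AAAI-91*.

[14] Williams, R. J., and Baird, L. C. 1993. Analysis of some incremental variants of policy iteration: First steps toward understanding actor-critic learning systems. Technical Report NU-CCS-93-11, Northeastern University.
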